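# Folded Compressed Coding: One Scalar Non-linearity Achieves the Shannon Limits Without an Underlying Code

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compressed-coding multiplies a coded sequence by a Gaussian matrix and decodes by approximate message passing (AMP). Its analysis approaches capacity by letting the underlying code grow and the compression ratio vanish. We show that one fixed scalar map can replace the underlying code. The map, called the fold, returns the binary mantissa of the distance to the nearest integer.

With the fold and analog spatial coupling, uncoded BPSK achieves the capacity of every memoryless channel at a fixed compression ratio. The block error probability vanishes under generalized AMP followed by bit flipping. The same encoder achieves the whole random-coding region of every multiple-access channel, and the i.i.d. information rate under finite intersymbol interference. Used as a quantizer, it achieves the rate-distortion function with an AMP encoder. We also determine the coupled threshold for an arbitrary scalar map, and show that clipping and all other monotone maps leave uncoded BPSK a positive distance from Gaussian capacity. State evolution is proved for the folded scheme.

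**Index Terms**—Compressed-coding, approximate message passing, state evolution, area theorem, analog spatial coupling, universal coding, lossy compression.

## I. Introduction

A compressed-coding transmitter sends
$$f(\mathbf A\mathbf c).\tag{1}$$
Here $\mathbf c$ is a modulated codeword of an underlying code, $\mathbf A$ is an $M\times N$ Gaussian matrix with compression ratio $\delta=M/N$, and $f$ acts symbol by symbol. Decoding uses AMP or generalized AMP (GAMP) [3].

Liang, Liang, Ma and Ping [1] derived an area property for (1). Assuming that state evolution (SE) is accurate, they showed that a matched low-rate code approaches the mutual information as $\delta\to0$. Spatial coupling avoids the matching but leaves a gap that depends on the underlying code. Following [2], they also observed that clipping can improve the coupled system, although it lowers the mutual information. This raises the question of how much of the work of the underlying code can be done by $f$.

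Sparse regression codes are the case of (1) with position modulation. Their coupled versions achieve capacity on the additive white Gaussian noise (AWGN) channel [4] and on other memoryless channels [5], [6]. These results let the section size tend to infinity, and the usual construction has an AWGN error floor at every finite section size [5]. Coupled GAMP is also known to reach the Bayes-optimal error in generalized linear models [7]. That result does not say whether the Bayes threshold equals capacity.

Non-monotone maps have a history in statistical physics. Replica calculations predict that suitably tuned non-monotone perceptrons reach the Shannon bounds for binary sources and channels [8], [9]. Belief propagation falls well short of the channel bound for these codes [10].

Among sparse-graph codes, coupled LDPC codes are universal for binary symmetric-output channels as their degrees grow [11]. Kasai recently obtained capacity at fixed degrees, with vanishing bit error and a discrete set of rates, on those channels [12] and on symmetric Markov noise [13]. Numerical evidence for similar behavior has been given for multiple access [14], intersymbol interference [15] and lossy compression [16].

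This paper takes $\mathbf c$ to be uncoded BPSK, which corresponds to section size two. The findings are the following.

- One explicit map satisfies an information inequality that holds for all channels at once (Theorems 1 and 2). This is the main new ingredient.
- The coupled SE threshold of any map is given by a single formula (Theorem 3). On the AWGN channel, its supremum over monotone maps is strictly below capacity (Corollary 1).
- With the fold, every rate below the mutual information is decodable with vanishing block error, for any memoryless channel and any number of users (Theorem 4). No underlying code, outer code, power allocation or rate splitting is used.
- At every rate above the mutual information, an AMP encoder finds a codeword that is nearly jointly typical with a given source sequence (Theorem 5).

In summary, one ensemble performs both the packing and the covering task of Shannon's random codebook in quadratic time. The results are asymptotic. We do not bound the block length in terms of the gap to capacity, as has been done for polar codes [17], and the required coupling width may be large.

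## II. Compressed-Coding Scheme

### A. Encoding

Logarithms are natural and alphabets are standard Borel spaces. The channel is memoryless, with inputs $X_1,\dots,X_D$ and output $y$. Input $a$ belongs to user $l(a)\in\{1,\dots,L\}$, and user $l$ owns $D_l$ inputs. The point-to-point case is $L=D=1$.

User $l$ has $K$ independent uniform vectors $\mathbf c_{l,k}\in\{\pm1\}^{N_l}$, called copies. For $k\notin\{1,\dots,K\}$, the copy $\mathbf c_{l,k}$ is fixed to the all-ones vector. For a coupling width $W$ and $1\le j\le K+W-1$, let
$$\mathbf x_{a,j}=\frac1{\sqrt W}\sum_{k=j-W+1}^{j}\mathbf A_{a,j,k}\,\mathbf c_{l(a),k}.\tag{2}$$
The matrices are independent and of size $M\times N_{l(a)}$, with i.i.d. $\mathcal N(0,1/N_{l(a)})$ entries. Block $j$ consists of $M$ channel uses. In it, input $a$ carries $f_a(\mathbf x_{a,j})$ and the receiver observes $\mathbf y_j$.

We let $M\to\infty$ with $M/N_l\to\delta_l\in(0,\infty)$. The design rate and the realized rate are
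$$R_l=\frac{\ln2}{\delta_l},\qquad R_l^{\rm SC}=\frac{K}{K+W-1}R_l .$$

### B. GAMP and State Evolution

We first define a scalar model. Let $\beta_1,\dots,\beta_D$ be independent standard Brownian motions. For $v\in(0,1]^L$, put
$$x_a=\beta_a(1),\qquad p_a=\beta_a(1-v_{l(a)}),$$
and let $y$ be the output for the inputs $f_a(x_a)$. Assume $I(x;y)<\infty$. Define
$$g_a(p,y;v)=\frac{\mathrm E[x_a\mid p,y]-p_a}{v_{l(a)}},\qquad \varphi_l(v)=\sum_{a:\,l(a)=l}\mathrm E[g_a^2].$$
Let $\psi(\rho)=1-\mathrm E\tanh(\rho+\sqrt\rho\,z)$, with $z\sim\mathcal N(0,1)$, be the MMSE of BPSK at SNR $\rho$.

SE starts from $v^0_{l,k}=1$ for $1\le k\le K$, and keeps $v^t_{l,k}=0$ for all other $k$. It reads
$$\bar v^t_{j}=\frac1W\sum_{k=j-W+1}^{j}v^t_{k},\qquad \rho^t_{l,k}=\frac{\delta_l}W\sum_{j=k}^{k+W-1}\varphi_l(\bar v^t_j),\qquad v^{t+1}_{l,k}=\psi(\rho^t_{l,k}).\tag{3}$$
An omitted user index denotes the vector over all users.

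GAMP starts from $\hat{\mathbf c}^0_{l,k}=\mathbf 0$ on the data copies and $\mathbf s^{-1}_{a,j}=\mathbf 0$. Fixed copies keep their known values. The iteration is
$$\begin{aligned}
\mathbf p^t_{a,j}&=W^{-1/2}\textstyle\sum_k\mathbf A_{a,j,k}\hat{\mathbf c}^t_{l(a),k}-\bar v^t_{l(a),j}\,\mathbf s^{t-1}_{a,j},&\quad \mathbf s^t_{a,j}&=g_a(\mathbf p^t_j,\mathbf y_j;\bar v^t_j),\\
\mathbf r^t_{l,k}&=W^{-1/2}\textstyle\sum_{a:\,l(a)=l}\sum_j\mathbf A_{a,j,k}^{T}\mathbf s^t_{a,j}+\rho^t_{l,k}\hat{\mathbf c}^t_{l,k},&\quad \hat{\mathbf c}^{t+1}_{l,k}&=\tanh(\mathbf r^t_{l,k}).
\end{aligned}\tag{4}$$
The receiver knows the channel. One scalar evaluation of $g_a$ counts as one operation.

### C. Area Property

Let $G(v)=I(x;y\mid p)$. The derivative formula below is the area property of [1].

**Lemma 1.** On $(0,1]^L$, the function $\varphi_l$ is continuous, non-increasing in every coordinate, and at most $D_l/v_l$. Moreover $\partial G/\partial v_l=\varphi_l/2$, and $G(\eta\mathbf 1)\to0$ as $\eta\to0$.

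*Proof:* We have $\mathrm E[g_a^2]=(v_{l(a)}-\mathrm{mmse}(x_a\mid p,y))/v_{l(a)}^2$. This gives the upper bound, and continuity follows from that of the MMSE in the SNRs.

Next, $G=I(x;y)-I(p;y)$. For one input with variance parameter $v_a$, [1, Theorem 3] gives $-\partial I(p_a;y,p_{-a})/\partial v_a=\mathrm E[g_a^2]/2$, where $-a$ denotes the other inputs. Summing over the inputs of user $l$ gives the derivative. The limit follows from lower semicontinuity of $I(p;y)$.

For monotonicity, let $v\le v'$, with corresponding variables $p,p'$. Given $x$, $y$ and the paths up to the times $1-v'$, the Brownian bridge formula shows that $(x_a-p_a)/v_{l(a)}$ has mean $(x_a-p'_a)/v'_{l(a)}$. By the Markov property, $g_a(p',y;v')$ is then the conditional mean of $g_a(p,y;v)$ given $y$ and those paths. Jensen's inequality completes the proof. ∎

In particular, for $u\le u'$ coordinatewise,
$$\tfrac12\langle\varphi(u'),u'-u\rangle\le G(u')-G(u)\le\tfrac12\langle\varphi(u),u'-u\rangle.\tag{5}$$

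The conditional entropy of a BPSK symbol at SNR $\rho$ is $H(\rho)=\frac12\int_\rho^\infty\psi$ [18]. Define
$$h(v)=\frac1{\ln2}\inf_{\rho\ge0}\Big\{H(\rho)+\frac{\rho v}2\Big\},\qquad 0\le v\le1 .$$
This function is concave and non-decreasing, with $h(0)=0$ and $h(1)=1$. Hence $h(v)\ge v$. At $v=\psi(\rho)$ the infimum is attained by $\rho$, so
$$R_l\,[h(u)-h(\psi(\rho))]\le\frac{\rho}{2\delta_l}\,[u-\psi(\rho)]\qquad(0\le u\le1).\tag{6}$$

**Lemma 2.** With $q=1-v$, we have $h(v)\le\min\{1.5\sqrt v,\ 1-q^2/3\}$. If $q\le1/2$, then $h(v)\ge1-q^2$.

*Proof:* The Bhattacharyya bound gives $H(\rho)\le e^{-\rho/2}\ln2$. If $t=v/\ln2\le1$, the choice $\rho=2\ln(1/t)$ gives
$$h(v)\le t(1+\ln(1/t))\le2\sqrt{t/e}\le1.5\sqrt v.$$
If $t>1$, this bound exceeds one.

For the other bounds, use $1-\rho\le\psi(\rho)\le1/(1+\rho)$. The left inequality and the choice $\rho=q$ give $h(v)\le1-q^2/(4\ln2)$. The right inequality gives $h(v)\ge1+(q+\ln(1-q))/(2\ln2)$, which is at least $1-q^2$ for $q\le1/2$. ∎

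## III. Compressed-Coding with Folding

### A. The Fold

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. The *fold* is its binary mantissa,
$$F(x)=\langle x\rangle\,2^{-\lfloor\log_2\langle x\rangle\rfloor}\in[1,2),\tag{7}$$
with $F=1$ at the integers.

For Gaussian $x$, the law of $F(x)$ has no atoms. Any desired input law $P_a$ is therefore the law of $\pi_a(F(x))$ for a measurable map $\pi_a$. The *folded scheme* uses $f_a=\pi_a\circ F$. For every message, the transmitted symbols are independent with laws $P_a$.

For independent inputs $X_a\sim P_a$ and a set $S$ of users, write
$$I_S=I(X_S;y\mid X_{S^c}),$$
where $X_S$ collects the inputs owned by $S$.

### B. Area Property of the Fold

**Theorem 1.** Let $x=p+\sqrt v\,z$, where $0<v\le1$ and $p\sim\mathcal N(0,1-v)$ and $z\sim\mathcal N(0,1)$ are independent. Let $U=F(x)$. For the output $Y$ of any channel with input $U$ and $I(U;Y)<\infty$,
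$$I(U;Y\mid p)\ \ge\ h(v)\,I(U;Y).\tag{8}$$

*Proof:* See Appendix A. ∎

Three features of $F$ are used. Evenness makes the leakage $I(p;Y)$ of order $(1-v)^2$ near $v=1$. Periodicity makes it small for moderate $v$, uniformly over channels. The accumulation of branches at the integers keeps a fraction of order $\sqrt v$ of the information hidden as $v\to0$.

**Theorem 2.** In the folded scheme, suppose that $I_S\ge\Gamma\sum_{l\in S}R_l$ for all $S$. Then
$$G(v)\ge\Gamma\sum_lR_l\,h(v_l)\qquad\text{for all }v\in(0,1]^L.\tag{9}$$

*Proof:* Number the users so that $h_l=h(v_l)$ is non-increasing, and put $h_{L+1}=0$. Number the inputs in the order of their owners, and let $U_a=F(x_a)$. The pairs $(U_a,p_a)$ are independent, so the chain rule gives
$$G(v)=\sum_aI(U_a;y,U_{>a},p_{-a}\mid p_a)\ge\sum_aI(U_a;y,U_{>a}\mid p_a).$$
Apply Theorem 1 to each term with $Y=(y,U_{>a})$, and sum by parts:
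$$G(v)\ge\sum_ah_{l(a)}I(U_a;y\mid U_{>a})=\sum_l(h_l-h_{l+1})\,I_{\{1,\dots,l\}}\ge\Gamma\sum_lR_lh_l.\qquad∎$$

### C. Evolution Analysis

The wrapped Gaussian density is
$$\vartheta_v(t)=\sum_{n\in\mathbb Z}\mathcal N(t+n;0,v)=1+2\sum_{k\ge1}e^{-2\pi^2k^2v}\cos2\pi kt .$$
Since $I(x;y)<\infty$, the channel has a density $w(y\mid x)$ with respect to the law of $y$. In the folded scheme this density is periodic in $x$. Thus
$$g_a=\frac{\partial}{\partial p_a}\ln\int_{[0,1)^D}w(y\mid x)\prod_{a'}\vartheta_{v_{l(a')}}(x_{a'}-p_{a'})\,dx .$$
The function $\vartheta_v$ is smooth, periodic and positive. Hence $g_a$ is bounded and Lipschitz in $p$, uniformly in $y$ and in $v$ bounded away from zero. No regularity of the channel is needed.

**Proposition 1.** In the folded scheme, for fixed $W,K,t$, we have $\|\hat{\mathbf c}^t_{l,k}-\mathbf c_{l,k}\|^2/N_l\to v^t_{l,k}$ in probability.

*Proof:* See Appendix B. ∎

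## IV. Analog Spatial Coupling

### A. Potential Function Analysis

The next theorem holds for arbitrary maps $f_a$. Its proof adapts the potential and spatial-integration methods of [19], [20] to several users and to transfer functions that are unbounded at zero.

**Theorem 3.**

(a) If (9) holds with $\Gamma>1$, then for all $W,K$, all $l,k$ and all $\eta\in(0,1)$,
$$\lim_{t\to\infty}v^t_{l,k}\le\frac{G(\eta\mathbf 1)+D/(2\eta W)}{(\Gamma-1)R_l}.\tag{10}$$

(b) For all $v^\circ\in(0,1]^L$ and all $W,K,t$,
$$\frac1K\sum_{k=1}^K\sum_lR^{\rm SC}_l\,h(v^t_{l,k})\ge\sum_lR^{\rm SC}_l\,h(v^\circ_l)-G(v^\circ).\tag{11}$$

*Proof:* The SE map preserves order, so $v^t$ decreases with $t$.

(a) Put $\varphi^\eta(v)=\varphi(\eta\mathbf 1+(1-\eta)v)$, and define $G^\eta$ likewise. Replacing $\varphi$ by $\varphi^\eta$ and $K$ by $\infty$ in (3) can only increase the variances. The new iterates decrease with $t$ and are non-decreasing in $k$. They converge to a fixed point $(v_k)$, with $v_k=0$ for $k\le0$ and $v_k\uparrow v^*$. Define $\rho_{l,k}$ by (3), with $\varphi^\eta$, for all $k\ge0$.

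Telescope $G^\eta$, apply (5), and exchange the sums over $j$ and $k$:
$$\begin{aligned}
G(v^*)-G(\eta\mathbf 1)&\le\sum_{j\ge0}\big[G^\eta(\bar v_{j+1})-G^\eta(\bar v_j)\big]\\
&\le\frac12\sum_{j\ge0}\langle\varphi^\eta(\bar v_j),\bar v_{j+1}-\bar v_j\rangle=\sum_l\sum_{k\ge0}\frac{\rho_{l,k}}{2\delta_l}(v_{l,k+1}-v_{l,k}).
\end{aligned}$$
Lemma 1 gives $\rho_{l,k}-\rho_{l,k+1}\le\delta_lD_l/(\eta W)$. Since $v_{l,k+1}=\psi(\rho_{l,k+1})$, inequality (6) gives
$$\frac{\rho_{l,k+1}}{2\delta_l}(v_{l,k+1}-v_{l,k})\le R_l\,[h(v_{l,k+1})-h(v_{l,k})].$$
Therefore
$$G(v^*)\le\sum_lR_lh(v^*_l)+G(\eta\mathbf 1)+\frac D{2\eta W}.$$
Now (9) and $h(v)\ge v$ give (10).

(b) For a profile $u$ that vanishes outside $1\le k\le K$, define
$$\Phi(u)=\sum_{j=1}^{K+W-1}G(\bar u_j)-\sum_{k=1}^K\sum_lR_lh(u_{l,k}).$$
Start from $u^0_k=v^\circ$ on the data copies. Let $u^{t+1}$ be the coordinatewise minimum of $u^t$ and its SE update. By induction, $u^t\le v^t$.

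Let $\rho$ be computed from $u^t$. By (5), the first sum in $\Phi$ falls in this step by at least
$$\sum_{l,k}\frac{\rho_{l,k}}{2\delta_l}(u^t_{l,k}-u^{t+1}_{l,k}).$$
Every coordinate that changes becomes $\psi(\rho_{l,k})$. By (6), the second sum therefore falls by at most the same amount. Hence
$$\Phi(u^t)\le\Phi(u^0)\le(K+W-1)G(v^\circ)-K\sum_lR_lh(v^\circ_l).\tag{12}$$
Using $G\ge0$ and $u^t\le v^t$, and dividing by $K+W-1$, gives (11). ∎

For one user, the coupled threshold is thus
$$R^*(f)=\inf_{0<v\le1}\frac{G(v)}{h(v)}.\tag{13}$$
Below it, taking $\eta=W^{-1/2}$ in (10) makes the residual variance vanish as $W\to\infty$. At a realized rate above it, the average variance stays bounded away from zero for all $W,K,t$.

### B. The Limit of Clipping

**Corollary 1.** Let $L=D=1$ and $I=I(x;y)>0$. Then
$$R^*(f)\le I-\frac{\varphi(1)^2}{16I},\qquad\text{where }\varphi(1)=\mathrm E\big[\mathrm E[x\mid y]^2\big].\tag{14}$$
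On the AWGN channel with noise variance $\sigma^2>0$, the supremum of $R^*(f)$ over monotone $f$ with $\mathrm Ef(x)^2\le1$ is strictly less than $C_{\rm G}=\frac12\ln(1+1/\sigma^2)$.

*Proof:* Lemma 1 gives $I\ge\varphi(1)/2$, so $q=\varphi(1)/(4I)\le1/2$. By (5) and Lemma 2,
$$I\,h(1-q)-G(1-q)\ge q\varphi(1)/2-Iq^2=\varphi(1)^2/(16I).$$
Dividing by $h(1-q)\le1$ proves (14).

Suppose that $R^*(f_n)\to C_{\rm G}$ for monotone $f_n$, which we may take to be non-decreasing. Then $I\to C_{\rm G}$. The divergence of the output law from $\mathcal N(0,1+\sigma^2)$ is at most $C_{\rm G}-I$. By characteristic functions, $f_n(x)$ therefore tends in law to $\mathcal N(0,1)$.

Convergence of quantiles gives $f_n(x)\to x$ almost surely. The power bound then gives $\mathrm E[xf_n(x)]\to1$. Since $\varphi(1)\ge\mathrm E[xy]^2/\mathrm E[y^2]$, the loss in (14) stays bounded away from zero. This is a contradiction. ∎

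**Remark 1.** By (14), reaching the mutual information requires $\mathrm E[x\mid y]=0$. A map can thus help the coupled system by making $x$ harder to estimate at the start of decoding. This is consistent with the clipping gain in [1], [2]. For the fold, Theorem 1 gives $R^*(f)=I$ exactly.

### C. Approaching Capacity

The fold also removes the error floor.

**Lemma 3.** In the folded scheme, suppose that $I_{\{l\}}>0$ for every user.

(a) There is $v_{\rm c}>0$, independent of $W$ and $K$, such that SE tends to zero once all its variances are at most $v_{\rm c}$.

(b) Fix $W,K$ and $\epsilon_0,\epsilon\in(0,1)$, and reserve a fraction $\epsilon_0$ of the channel uses in each block. There are $e_0>0$ and an $O(M^2)$ bit-flipping procedure with the following property. Suppose its initial decisions are independent of the reserved matrix rows and channel noise, and have error fraction at most $e_0$ in every copy. Then, for large $M$, it recovers every bit with probability at least $1-\epsilon$.

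*Proof:* See Appendix C. ∎

**Theorem 4.** Consider any memoryless channel and any input laws $P_a$. Let the rates $R_l>0$ satisfy
$$\sum_{l\in S}R_l<I_S\qquad\text{for every non-empty }S.\tag{15}$$
There is $W_0$ such that the following holds for all $W\ge W_0$, $K\ge1$ and $\epsilon>0$. Decode the folded scheme by a suitable fixed number of GAMP iterations, followed by bit flipping. For all large $M$, the probability that any bit is wrong, averaged over the matrices, is at most $\epsilon$. Encoding and decoding take $O(M^2)$ operations.

*Proof:* If the mutual information is infinite, first quantize the output to a finite alphabet, finely enough to preserve (15). Choose $\epsilon_0$ so that the rates $R_l/(1-\epsilon_0)$ still satisfy (15). Run GAMP on the unreserved channel uses.

Theorem 2 gives (9) for these rates, with some $\Gamma>1$. Theorem 3(a) and Lemma 3(a) then give a $W_0$, independent of $K$, such that $v^t\to0$ for all $W\ge W_0$.

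Take $e_0$ from Lemma 3(b) with error probability $\epsilon/2$, and choose $t$ so that all $v^t_{l,k}<e_0$. Each sign error contributes at least one to the squared error. By Proposition 1, the hard decisions meet the hypothesis of Lemma 3(b) with probability tending to one. ∎

The termination loss vanishes as $K\to\infty$. The compression ratios $\delta_l=\ln2/R_l$ stay fixed throughout.

### D. Universal and Multiuser Coding

The encoder uses only the input laws, the rates and the dimensions. Theorem 4 therefore has the following consequences.

*1) Constrained channels.* Peak constraints on $P_a$ hold for every codeword. If $P_a$ meets an average cost constraint strictly, the codeword meets it with probability tending to one. The scheme thus achieves both the Gaussian capacity and the capacity under a peak limit.

*2) Puncturing.* Random puncturing gives another memoryless channel. Appending equally many rows to every block gives the same ensemble at a lower rate. Both operations preserve the capacity-achieving property.

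*3) Multiple access.* Condition (15) is the interior of the whole random-coding region for the given input laws. Each user sends one stream and encodes it independently.

*4) Intersymbol interference.* Suppose each output depends on the current input, the previous $\nu$ inputs and i.i.d. noise. Group $d$ consecutive symbols and discard the first $\nu$ outputs of each group. This gives a memoryless channel with $d$ inputs, and the encoder is unchanged because its rows are i.i.d. Every rate below $d^{-1}I(X_1^d;y_{\nu+1}^d)$ is achieved. Letting $d\to\infty$ gives the i.i.d. information rate.

## V. Rates Above the Mutual Information

Let $L=D=1$. Given a pair $(X,y)$, use the folded map for the law of $X$, and regard the conditional law of $y$ given $X$ as the channel in the scalar model.

We now keep only the blocks $j=W,\dots,K$ in (2), which involve no fixed copy. The realized rate is $RK/(K-W+1)$. The vectors $\mathbf y_j$ are i.i.d. source samples, independent of the matrices, and the encoder must choose the bits.

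**Theorem 5.** Let $R>I(X;y)$ and $K\ge W\ge3$. A randomized encoder with $O(M^2)$ operations finds $\mathbf c_1,\dots,\mathbf c_K\in\{\pm1\}^N$ such that, with probability tending to one,
$$\frac1M\|\mathbf x_j-\mathbf x^\circ_j\|^2\le\frac{36}W\qquad(W\le j\le K).\tag{16}$$
Here $\mathbf x^\circ_j$ is defined on an extended probability space, and the entry pairs of $(\mathbf x^\circ_j,\mathbf y_j)$ are i.i.d. copies of $(x,y)$.

*Proof:* See Appendix D. ∎

**Corollary 2.** Consider a memoryless source, a finite reproduction alphabet, and a distortion $d\ge0$ with $\mathrm E\,d(y,\hat x)<\infty$ for every letter $\hat x$. The folded scheme achieves the rate-distortion function with $O(M^2)$ encoding.

*Proof:* Let $(X,y)$ attain the rate-distortion function, and take $\pi$ to be a step function. Then $f$ is locally constant outside a closed countable set $\mathcal E$. By (16), the fraction of entries with $f(x)\ne f(x^\circ)$ is at most
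$$\Pr\{\mathrm{dist}(x^\circ,\mathcal E)\le W^{-1/4}\}+36/\sqrt W+o(1).$$
This vanishes as $W\to\infty$. Since $\max_{\hat x}d(y,\hat x)$ is integrable, the distortion approaches $\mathrm E\,d(y,X)$. Finally take $K/W$ large and $R$ close to $I(X;y)$. ∎

## VI. Conclusions

In spatially coupled compressed-coding, a fixed scalar map can do all the work of the underlying code. The reason is inequality (8), which places the coupled threshold of uncoded BPSK exactly at the mutual information of every channel. Message passing decodes below this threshold and quantizes above it. No monotone map attains Gaussian capacity with uncoded BPSK. Finite-length behavior, and milder folds suited to small coupling widths, remain to be studied.

## Appendix A: Proof of Theorem 1

We use two standard tools for strong data processing inequalities (see [21]): a minorization for small $v$, and a $\chi^2$ bound with Pinsker's inequality for large $v$. Put $q=1-v$. The Fourier series gives $|\vartheta_u-1|\le10^{-6}$ for $u\ge3/4$.

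*Case $v\le1/4$.* Up to a null set, the line is partitioned into the cells $J=n\pm(b,2b)$, with $n\in\mathbb Z$ and $b\in\{1/4,1/8,\dots\}$. The map $F$ sends each cell affinely onto $(1,2)$.

The density of $U$ is $\sum_b2b\,\vartheta_1(bu)\le1+10^{-6}$. Its conditional density given $p$ is at least
$$e(p)=\sum_J|J|\inf_{x\in J}\mathcal N(x;p,v).$$
So the conditional law of $U$ is a mixture that contains its marginal law with weight $e(p)/(1+10^{-6})$. Mutual information is non-negative and concave in the input law. Hence
$$I(U;Y\mid p)\ge\frac{\mathrm E\,e(p)}{1+10^{-6}}\,I(U;Y).$$

Summing over the integer translates of a cell replaces the density of $p$ by $\vartheta_q\ge1-10^{-6}$. For a cell of length $b$, with $Q$ the Gaussian tail function,
$$\int\inf_{x\in J}\mathcal N(x;t,v)\,dt=2Q\Big(\frac b{2\sqrt v}\Big)\ge1-\frac{0.4\,b}{\sqrt v}.$$
Since $\sqrt v\le1/2$, there is a cell length $b_0=r\sqrt v$ with $1/2\le r\le1$. Keeping the cells with $b\le b_0$ gives
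$$\frac{\mathrm E\,e(p)}{1-10^{-6}}\ge\sum_{b\le b_0}2b\Big(1-\frac{0.4\,b}{\sqrt v}\Big)=\Big(4r-\frac{16}{15}r^2\Big)\sqrt v\ge\frac{26}{15}\sqrt v .$$
Thus $I(U;Y\mid p)\ge1.7\sqrt v\,I(U;Y)$, and Lemma 2 gives (8).

*Case $v\ge1/4$.* Let $\theta=\langle x\rangle$. The joint density of $(\theta,p)$ relative to the product of its marginals is
$$\ell(\theta,p)=\frac{1+2\sum_{k\ge1}e^{-2\pi^2k^2v}\cos(2\pi k\theta)\cos(2\pi kp)}{\vartheta_1(\theta)}.$$
We have $\mathrm E_p\ell(\theta,p)=1$ and $\mathrm{Var}(\cos2\pi kp)=(1-e^{-4\pi^2k^2q})^2/2$. So, for every $\theta$,
$$\|\ell(\theta,\cdot)-1\|_{L^2(p)}\le1.42\sum_{k\ge1}e^{-2\pi^2k^2v}\big(1-e^{-4\pi^2k^2q}\big).$$
For $v\le1/2$, the sum is at most $\sum_ke^{-\pi^2k^2/2}<0.008\le0.016q$. For $v\ge1/2$, it is at most $4\pi^2q\sum_kk^2e^{-\pi^2k^2}\le0.003q$. The norm is therefore at most $q/40$.

Let $\mu$ be the law of $\theta$, and $\mu_Y$ its law given $Y$. The posterior density of $p$ relative to its prior is $1+\int(\ell-1)\,d(\mu_Y-\mu)$. Bound the divergence by $\chi^2$, then use the inequalities of Minkowski and Pinsker:
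$$I(p;Y)\le(q/40)^2\,\mathrm E\|\mu_Y-\mu\|_1^2\le\frac{q^2}{800}I(\theta;Y)=\frac{q^2}{800}I(U;Y).$$
Since $I(U;Y\mid p)=I(U;Y)-I(p;Y)$, Lemma 2 again gives (8). ∎

## Appendix B: Proof of Proposition 1

### A. Gaussian Conditioning

We use the conditioning method of Bolthausen [22] and Bayati and Montanari [23], in a form for several matrices similar to [24]. A proof is included because our channels are only measurable.

Write $\mathbf u\simeq\mathbf u'$ if $\|\mathbf u-\mathbf u'\|^2/M\to0$ in probability. Lipschitz entrywise maps preserve this relation. So does multiplication by our matrices, whose norms are bounded in probability.

A *model* is a finite family of vectors, each indexed by the rows or by the columns of one user. On each index set, the tuples of entries are i.i.d. with a fixed law of finite variance. Expressions such as $\mathrm E[uu']$ refer to one entry. We start with vectors independent of the matrices. We enlarge the model by entrywise functions, by independent vectors, and by the following step.

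**Lemma 4.** Let $\mathbf A$ be one of the matrices, with $M/N\to\delta$. Suppose that $\mathbf A$ has been applied to model vectors $\mathbf u_i$, and $\mathbf A^T$ to model vectors $\mathbf w_i$, producing *Gaussian parts* $\mathbf z_i$ and $\mathbf z'_i$ respectively. For a new model vector $\mathbf u$ or $\mathbf w$,
$$\mathbf A\mathbf u\simeq\mathbf z+\sum_i\theta_i\mathbf w_i,\qquad\text{or}\qquad\mathbf A^T\mathbf w\simeq\mathbf z'+\delta\sum_i\theta'_i\mathbf u_i.\tag{17}$$
Here $\sum\theta_iz'_i$ is the $L^2$ projection of $u$ on the span of the $z'_i$, and $\sum\theta'_iz_i$ is that of $w$ on the span of the $z_i$.

The Gaussian part $\mathbf z$ is a linear combination of the $\mathbf z_i$ and a standard Gaussian vector independent of the past. It satisfies $\mathrm E[zz_i]=\mathrm E[uu_i]$ and $\mathrm E[z^2]=\mathrm E[u^2]$. The same holds for $\mathbf z'$, with covariances $\delta\,\mathrm E[ww_i]$ and $\delta\,\mathrm E[w^2]$.

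*Proof:* We use induction and treat $\mathbf A\mathbf u$; the other case is symmetric. The vector $\sum\theta_i\mathbf w_i$ is determined by the projection, because the Gram matrices of $(z'_i)$ and $(w_i)$ are proportional. Later Gaussian innovations are independent of $u_i$ and do not change its projection. So (17) already holds, linearly, on the span of the $u_i$. We may therefore assume that $\mathrm E[uu_i]=0$ for all $i$ and that $\mathrm E[u^2]>0$.

Discard linearly dependent earlier vectors and collect the others in matrices $\mathbf U=(\mathbf u_i)$ and $\mathbf V=(\mathbf w_i)$. Let $\mathbf u_\perp=P_{\mathbf U}^\perp\mathbf u$. The law of large numbers gives $\mathbf u_\perp\simeq\mathbf u$.

Condition on all earlier products and model vectors. Each multiplied vector was determined by what preceded it, so $P^\perp_{\mathbf V}\mathbf AP^\perp_{\mathbf U}$ still has the law of a projected independent Gaussian matrix. Hence
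$$\mathbf A\mathbf u_\perp=\frac{\|\mathbf u_\perp\|}{\sqrt N}P^\perp_{\mathbf V}\boldsymbol\xi+\mathbf V(\mathbf V^T\mathbf V)^{-1}(\mathbf A^T\mathbf V)^T\mathbf u_\perp .$$
Here $\boldsymbol\xi$ is standard Gaussian and independent of the past, with $P_{\mathbf V}\boldsymbol\xi$ supplied by auxiliary randomness.

Since $\mathbf V$ has bounded rank, the first term is $\simeq\mathrm E[u^2]^{1/2}\boldsymbol\xi$. By induction, $(\mathbf A^T\mathbf w_i)^T\mathbf u_\perp/N\to\mathrm E[z'_iu]$, and $\mathbf V^T\mathbf V/N$ tends to the covariance matrix of the $z'_i$. The second term is thus $\simeq\sum\theta_i\mathbf w_i$. ∎

### B. Application to GAMP

First multiply every matrix by its copy $\mathbf c_{l,k}$. Since $\|\mathbf c_{l,k}\|^2=N_l$, the products $\mathbf z^c_{a,j,k}$ are exactly independent standard Gaussian vectors, independent of the message. Thus $\mathbf x_{a,j}$ and $\mathbf y_j$ are exact entrywise functions of the model and independent channel noise. No approximation passes through $F$ or the channel.

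We prove by induction that
$$\mathbf r^t_{l,k}\simeq\rho^t_{l,k}\mathbf c_{l,k}+W^{-1/2}\sum_{a:\,l(a)=l}\sum_j\mathbf z'^{\,t}_{a,j,k},\tag{18}$$
where the last term is Gaussian, independent of $\mathbf c_{l,k}$, and of variance $\rho^t_{l,k}$ per entry.

Assume (18) at time $t-1$. Then the model of $\hat c^t_{l,k}$ satisfies $\mathrm E[\hat c^2]=\mathrm E[c\hat c]=1-v^t_{l,k}$. Gaussian integration by parts gives its projection coefficient on $z'^{\,t-1}_{a,j,k}$ as $W^{-1/2}\mathrm E[1-\hat c^2]$. By Lemma 4,
$$\mathbf A_{a,j,k}\hat{\mathbf c}^t_{l,k}\simeq\mathbf z^t_{a,j,k}+W^{-1/2}v^t_{l,k}\,\mathbf s^{t-1}_{a,j}.$$
This also holds for $t=0$ and for fixed copies, where the correction is zero.

The corrections cancel in (4), leaving $\mathbf p^t_{a,j}\simeq W^{-1/2}\sum_k\mathbf z^t_{a,j,k}$. Comparing covariances shows that $(x,p,y)$ follows the scalar model at $\bar v^t_j$. The Lipschitz property of $g_a$ gives the model of $s_a$.

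The definition of $g_a$ implies $\mathrm E[p_as_a]=0$ and $\mathrm E[(x_a-p_a)s_a]=\bar v^t_{l(a),j}\mathrm E[s_a^2]$. So the projection of $s_a$ on the span of $x_a,p_a$ is $\mathrm E[s_a^2](x_a-p_a)$. For any Gaussian part $z$ of $\mathbf A_{a,j,k}$, the component orthogonal to $x_a,p_a$ is independent of $(x,p,y)$. The projection of $s_a$ on these Gaussian parts is therefore
$$W^{-1/2}\mathrm E[s_a^2]\,(z^c_{a,j,k}-z^t_{a,j,k}).$$
Lemma 4 now gives
$$\mathbf A^T_{a,j,k}\mathbf s^t_{a,j}\simeq\mathbf z'^{\,t}_{a,j,k}+\delta_lW^{-1/2}\mathrm E[s_a^2]\,(\mathbf c_{l,k}-\hat{\mathbf c}^t_{l,k}),$$
where $z'^{\,t}_{a,j,k}$ has variance $\delta_l\mathrm E[s_a^2]$. Summing over $a,j$ proves (18). Applying $\tanh$ proves the proposition. ∎

## Appendix C: Proof of Lemma 3

### A. A Test Function

Fix a user $l$. Independence of the inputs gives $I_{\{l\}}\le\sum_{a:\,l(a)=l}I(U_a;y\mid U_{-a})$. So, for some input $a$ of this user, $U_a$ is not independent of $(y,x_{-a})$.

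Products of an indicator of $y$ and a bounded Lipschitz function of $x_{-a}$ determine measures. Hence, for one such product $b$, the function
$$\bar b(u)=\mathrm E[b(y,x_{-a})\mid U_a=u]$$
is not almost everywhere constant. Choose a smooth $\chi$, compactly supported in $(1,2)$, with $\int\bar b\chi'=-\sqrt{2\pi}$. For $\alpha\in\{1/4,1/8,\dots\}$, put
$$s=b(y,p_{-a})\,\chi(p_a/\alpha).$$

Suppose that the pairs $(x_{a'},p_{a'})$ are independent and centered Gaussian, and that $y$ is generated from $x$. Suppose also that $\mathrm Ex_{a'}^2=1$ and $\mathrm E(x_{a'}-p_{a'})^2\le\lambda^2\alpha^2$, where $\lambda\le1$. We claim that
$$\mathrm E[s^2]=O(\alpha),\qquad\kappa:=-\mathrm E[\partial s/\partial p_a]=1+O(\lambda+\alpha),\tag{19}$$
with constants depending only on $b$ and $\chi$.

The first estimate holds because $p_a$ has a bounded density. For the second, write $\kappa=-\alpha^{-1}\mathrm E[b(y,p_{-a})\chi'(p_a/\alpha)]$. By independence, replacing $p_{-a}$ by $x_{-a}$ costs $O(\lambda\alpha)$. Replacing $p_a$ by $x_a$ then costs
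$$O(\alpha^{-2})\,\mathrm E\big[|x_a-p_a|\,(1_{|x_a|\le2\alpha}+1_{|p_a|\le2\alpha})\big]=O(\lambda).$$
Indeed, each event has probability $O(\alpha)$, and Gaussian regression bounds the conditional mean of $|x_a-p_a|$ on it by $O(\lambda\alpha)$.

Finally, $F(x)=x/\alpha$ on $(\alpha,2\alpha)$. The remaining expression is
$$-\int\bar b(u)\chi'(u)\,\mathcal N(\alpha u;0,1)\,du=1+O(\alpha^2).$$
This proves (19). From now on, $\lambda$ is a sufficiently small constant and $\alpha$ is sufficiently small. Positive constants are denoted by $\gamma$ and $C$.

### B. Proof of Part (a)

In the scalar model at $v\mathbf 1$, choose $\alpha$ with $\sqrt v\le\lambda\alpha<2\sqrt v$. Given $x_a$, the variable $p_a$ has law $\mathcal N((1-v)x_a,v(1-v))$. Integration by parts gives
$$\mathrm E[g_as]=\frac{\mathrm E[(x_a-p_a)s]}v=\kappa+\frac{\mathrm E[p_as]}{1-v}\ge\frac12 .$$
By Cauchy–Schwarz and (19), $\varphi_l(v\mathbf 1)\ge\gamma/\sqrt v$ for small $v$.

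We also have $\psi(\rho)=e^{-\rho/2}\mathrm E\,\mathrm{sech}(\sqrt\rho z)\le e^{-\rho/2}$. If the largest SE variance is $v$, the next one is therefore at most $\max_l\exp(-\delta_l\gamma/(2\sqrt v))$. This is at most $v/2$ for all $v\le v_{\rm c}$, with $v_{\rm c}$ independent of $W$ and $K$. ∎

### C. Proof of Part (b)

The procedure has rounds $\alpha=\alpha_0,\alpha_0/2,\dots$. Round $\alpha$ takes $M_\alpha=\lfloor\sqrt\alpha M\rfloor$ previously unused reserved channel uses from every block. For small $\alpha_0$, the reserve is sufficient.

We maintain the condition that every copy has error fraction at most $\lambda^2\alpha^2/4$ at the start of round $\alpha$. Accordingly, $e_0=\lambda^2\alpha_0^2/4$. We stop when this bound falls below $1/\max_lN_l$, since no errors can then remain. Every executed round has $\alpha\ge\gamma/\sqrt M$.

Condition on the message and the current decisions $\tilde{\mathbf c}$. On the new rows, compute $p$ by applying (2) to $\tilde{\mathbf c}$. The hypotheses of (19) then hold.

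To update copy $k$ of user $l$, use block $j=k$ and the input $a$ selected above. Put $n=WN_l$, and let $\mathbf c,\tilde{\mathbf c}\in\{\pm1\}^n$ concatenate the $W$ copies in this block. Row $m$ has a standard Gaussian coefficient vector $\boldsymbol\xi_m$, with
$$x_a=\boldsymbol\xi_m^T\mathbf c/\sqrt n,\qquad p_a=\boldsymbol\xi_m^T\tilde{\mathbf c}/\sqrt n.$$
For each bit $i$ of copy $k$, the new decision is
$$\mathrm{sign}(\tilde c_i+T_i),\qquad T_i=\frac{\sqrt n}{M_\alpha}\sum_m\xi_{m,i}\,s_m .$$

Let $\tau=\mathbf c^T\tilde{\mathbf c}/n=1-O(\alpha^2)$. The variable $\xi_{m,i}-c_ix_a/\sqrt n$ is independent of $(x,y,p_{-a})$. Its covariance with $p_a$ is $(\tilde c_i-\tau c_i)/\sqrt n$. Integration by parts gives
$$\mathrm ET_i=c_i\mathrm E[x_as]+\kappa(\tau c_i-\tilde c_i)=c_i-\tilde c_i+O(\lambda+\sqrt\alpha).$$
The remainder is at most $1/2$ in absolute value. So an error requires $|T_i-\mathrm ET_i|\ge1/2$.

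The bounded variable $s_m$ vanishes outside the event $|p_a|\le2\alpha$, which has probability $O(\alpha)$. Given such a $p_a$, the variable $\xi_{m,i}$ is Gaussian with mean and variance at most one in absolute value. Thus $\mathrm E|\xi_{m,i}s_m|^r\le r!\,C^r\alpha$ for all integers $r\ge2$. Bernstein's inequality bounds the error probability of one bit by
$$2\exp\Big(-\frac{\gamma M_\alpha}{n(\alpha+n^{-1/2})}\Big)\le2e^{-\gamma'/\sqrt\alpha}.$$
The constant $\gamma'>0$ may depend on $W$, but not on $M$ or $\alpha$.

By Markov's inequality, the condition for the next round fails with probability at most $32KL\lambda^{-2}\alpha^{-2}e^{-\gamma'/\sqrt\alpha}$. The sum over all rounds is at most $\epsilon$ when $\alpha_0$ is small. Each reserved row is used in only one round, so the cost is $O(M^2)$. ∎

## Appendix D: Proof of Theorem 5

The encoder multiplies the matrices by martingale increments, as in the incremental AMP of Montanari [25] and its perceptron version [26]. The new step is to obtain a feasible schedule for every $R>I$ from a travelling wave. Write $I=I(X;y)$ and $\eta=2/W$, and define $\varphi^\eta$ as in Theorem 3.

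### A. A Travelling Wave

Consider the terminated SE (3) with any chain length $K'$. Theorem 1 and the concavity of $h$ give
$$\Phi(v^t)\ge I\sum_jh(\bar v^t_j)-R\sum_kh(v^t_k)\ge(I-R)\sum_kh(v^t_k).$$
Apply (12) with $v^\circ=1$, in which case $u^t=v^t$. Together with Lemma 2, this yields
$$\frac13\sum_{k=1}^{K'}(1-v^t_k)^2\le\sum_{k=1}^{K'}\big(1-h(v^t_k)\big)\le\frac{(W-1)I}{R-I}.\tag{20}$$

Now iterate the following equations on $k\in\mathbb Z$, starting from $v_k\equiv1$:
$$\rho_k=\max(-k,0)+\frac\delta W\sum_{j=k+1}^{k+W}\varphi^\eta(\bar v_j),\qquad v_k=\psi(\rho_k).\tag{21}$$
The variance iterates decrease in time and are non-decreasing in $k$, so they converge to a solution. The shifted window and the use of $\varphi^\eta$ both lower $\rho_k$, and the first term vanishes for $k\ge1$. By induction, the iterates dominate those of (3) for every $K'$.

By (20), the solution satisfies $v_k\to1$ as $k\to\infty$. The first term of (21) gives $v_k\to0$ as $k\to-\infty$.

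For $\tau\in\mathbb Z$, define the schedule
$$\rho^\tau_k=\rho_{k-\tau},\qquad v^\tau_k=v_{k-\tau},\qquad\bar v^\tau_j=\bar v_{j-\tau},\qquad q^\tau_j=(1-\eta)(1-\bar v^\tau_j).$$
It satisfies $0\le\bar v^\tau_j-\bar v^{\tau+1}_j\le1/W$. By (21),
$$\rho^{\tau+2}_k-\rho^{\tau+1}_k\ge\frac\delta W\sum_{j=k}^{k+W-1}\big[\varphi^\eta(\bar v^{\tau+1}_j)-\varphi^\eta(\bar v^\tau_j)\big].\tag{22}$$

### B. Two Scalar Diffusions

For each source sample $y$, consider
$$dp=g(p,y;1-q)\,dq+dB,\qquad p(0)=0,\qquad0\le q\le1-\eta,$$
where $B$ is a Brownian motion independent of $y$. This is the Doob transform that describes the Brownian motion $\beta$ of the scalar model conditioned on $y$. Hence $(p(\cdot),y)$ has the law of $(\beta(\cdot),y)$. Extend it to time one with this law, and set $x^\circ=p(1)$.

By the proof of Lemma 1, $s(q)=g(p(q),y;1-q)$ is a martingale with $\mathrm Es(q)^2=\varphi(1-q)$. Evenness of $F$ gives $s(0)=0$. Integration by parts yields
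$$\hat x:=B(1-\eta)+\int_0^{1-\eta}(1-q)\,ds(q)=p(1-\eta)+\eta\,s(1-\eta).\tag{23}$$
The right side is $\mathrm E[x^\circ\mid p(1-\eta),y]$. Thus $\|\hat x-x^\circ\|_{L^2}\le\sqrt\eta$.

For each bit, consider $dr=\tanh(r)\,d\rho+dB'$ with $r(0)=0$, where $B'$ is a Brownian motion. This is the BPSK observation process in its own filtration. The process $m=\tanh r$ satisfies
$$dm=(1-m^2)\,dB',\qquad\mathrm E[1-m(\rho)^2]=\psi(\rho).$$

Both drifts are Lipschitz. By Gronwall's inequality, both solutions are Lipschitz functions of their driving paths on the bounded time intervals used below.

### C. The Encoder

The encoder supplies the increments of the driving paths over the intervals of the schedule. It fills in each interval with an independent Brownian bridge.

Fix $\tau_0<\tau_1$. Using auxiliary randomness, run the row processes of block $j$ to time $q^{\tau_0}_j$, and the bit processes of copy $k$ to time $\rho^{\tau_0+1}_k$. Then perform two steps for each $\tau=\tau_0,\dots,\tau_1$.

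1. Multiply $\mathbf A_{j,k}$ by $\Delta\mathbf m^\tau_k=\mathbf m_k(\rho^{\tau+1}_k)-\mathbf m_k(\rho^\tau_k)$. Subtract the correction in (17) to obtain the Gaussian part $\mathbf z^\tau_{j,k}$. Advance the row processes to $q^{\tau+1}_j$, using the driving increment $\sqrt{(1-\eta)/W}\sum_k\mathbf z^\tau_{j,k}$.
2. Multiply $\mathbf A^T_{j,k}$ by $\Delta\mathbf s^\tau_j=\mathbf s_j(q^{\tau+1}_j)-\mathbf s_j(q^\tau_j)$, and obtain $\mathbf z'^{\,\tau}_{j,k}$ in the same way. Advance the bit processes to $\rho^{\tau+2}_k$. The driving increment is $W^{-1/2}\sum_j\mathbf z'^{\,\tau}_{j,k}$, plus independent Gaussian noise that brings its variance to $\rho^{\tau+2}_k-\rho^{\tau+1}_k$.

The sum in step 2 runs over the blocks that exist. By (22), the added variance is non-negative. The correction coefficients are deterministic and independent of $M$. The output is
$$\mathbf c_k=\mathrm{sign}(\mathbf m_k^*),\qquad\mathbf m^*_k=\sum_{\tau=\tau_0}^{\tau_1}\Delta\mathbf m^\tau_k.$$

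### D. Analysis

Lemma 4 and the Lipschitz property let us work with model vectors. Martingale increments are orthogonal. Inductively, each new Gaussian part is therefore independent of the past. The increment in step 1 has variance $q^{\tau+1}_j-q^\tau_j$, and the one in step 2 has the correct variance by construction. So the driving paths are Brownian motions, and both diffusions have the laws described above.

The increment $\Delta m^{\tau+1}_k$ is orthogonal to all Gaussian parts $z'$ from rounds before $\tau$. It depends on $z'^{\,\tau}_{j,k}$ only through its driving increment $\Delta B'$, whose variance is $\Delta\rho=\rho_k^{\tau+2}-\rho_k^{\tau+1}$. Its coefficient in (17) is thus
$$\frac1{\sqrt W}\,\frac{\mathrm E[\Delta B'\,\Delta m^{\tau+1}_k]}{\Delta\rho}=\frac1{\sqrt W\,\Delta\rho}\int_{\rho^{\tau+1}_k}^{\rho^{\tau+2}_k}\psi(\rho)\,d\rho .$$
If $\Delta\rho=0$, then $\Delta s^\tau_j=0$ by (22), and we may take the coefficient to be $W^{-1/2}v_k^{\tau+1}$.

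It follows that $W^{-1/2}\sum_k\mathbf A_{j,k}\mathbf m^*_k$ has the model
$$\tilde x_j=\frac{B(q^{\tau_1+1}_j)-B(q^{\tau_0}_j)}{\sqrt{1-\eta}}+\sum_{\tau=\tau_0}^{\tau_1-1}\tilde v^\tau_j\,\Delta s^\tau_j,\qquad\bar v^{\tau+2}_j\le\tilde v^\tau_j\le\bar v^{\tau+1}_j .$$
For $q\in[q^\tau_j,q^{\tau+1}_j]$, we have $|\tilde v^\tau_j-(1-q)|\le\eta+2/W=2\eta$.

Let $\tau_0\to-\infty$ and $\tau_1\to\infty$, so that $q^{\tau_0}_j\to0$ and $q^{\tau_1}_j\to1-\eta$. Compare with (23), using the martingale isometry and $\varphi(\eta)\le1/\eta$:
$$\|\tilde x_j-x^\circ\|_{L^2}\le\eta+2\eta\sqrt{\varphi(\eta)}+\sqrt\eta+o(1)\le4\sqrt\eta+o(1).$$

In the same limit, $\mathrm E\,m(\rho^{\tau_0}_k)^2\to0$ and $\mathrm E(1-|m(\rho^{\tau_1+1}_k)|)^2\to0$. So rounding $\mathbf m^*_k$ to signs changes $\mathbf x_j$ by $o(1)\sqrt M$. Since $4\sqrt\eta<6/\sqrt W$, fixed values of $\tau_0$ and $\tau_1$ give (16) with a margin.

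Finally, replace the scalar diffusions by Euler schemes with a fixed small step. These converge in $L^2$ and are uniformly Lipschitz in the supplied increments. The number of rounds is fixed and the matrix norms are bounded, so a step size independent of $M$ preserves the margin. The encoder then uses a fixed number of matrix-vector products and $O(M)$ scalar operations. ∎
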